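\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal error exponents for the deep neural network/meshfree method for dynamic two-phase interface problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep neural network (DNN)/meshfree method of Zhu, Hu and Sun solves two-phase flow and fluid-structure interaction (FSI) problems by minimizing a least-squares loss. Their analysis bounds the squared error by the square root of the loss. We determine the optimal exponents for the same losses and the same error norms. For two-phase flow with a viscosity jump the exponent is $1$, and the constant depends on the networks only through the $L^2_tL^3_x$ norm of the velocity gradient. This also holds for a prescribed moving interface. For the FSI problem, with either a wave-type or a parabolic-like structural equation, the exponent is $3/4$ under the $C^2$ bounds of the original analysis. More generally, it is $1-1/(2m-2/\gamma)$ under $W^{m,\gamma}$ bounds. The estimates cover immersed Lipschitz interfaces and interfaces that meet the outer boundary transversally. Explicit examples show that none of the exponents can be increased.
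\end{abstract}

\section{Introduction}

Flows of two immiscible fluids, and flows past elastic bodies, are described by equations in adjacent subdomains that are coupled through a kinematic and a dynamic interface condition. Physics-informed neural networks \cite{RPK} treat such problems without a mesh. Zhu, Hu and Sun \cite{ZHS} assign a network to each subdomain and minimize the sum $\cR$ of the squared $L^2$ residuals of the equations and of the interface, boundary and initial conditions. Within the framework of Mishra and Molinaro \cite{MM}, they prove estimates which for small $\cR$ read
\begin{equation}\label{eq:beta}
\|\text{error}\|^2\le C\,\cR^{\beta},\qquad \beta=\tfrac12 .
\end{equation}
The error is measured in the space-time $L^2$ norm of the velocity for two-phase flow, and in the time-integrated energy norm for FSI. The constant depends on the $C^2$ norms of the velocity and displacement networks and on the $C^1$ norms of the pressure networks. The square root appears because the energy identity pairs residuals with errors of the stress, and these are only known to be bounded.

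The same square root is present in the analysis of the Navier-Stokes equations in \cite{DJM}, and in the recent estimate of Geredeli, Rahman and Verma for the heat-wave model of FSI \cite[Theorem 3.3]{GRV}, which uses $H^2$ bounds. Zhai, Sun, Xie, Zhu and Zhang \cite{ZSXZZ} have extended the energy argument of \cite{ZHS} to moving interfaces. Linear estimates are available when the loss contains stronger norms of the residuals; see \cite{BDPS} for elliptic equations, \cite{BDZ} for parabolic interface problems and \cite{LLY} for the two-dimensional Navier-Stokes equations. For the Poisson equation with an $L^2$ boundary penalty, M\"uller and Zeinhofer \cite{MZ} showed that the loss controls the $H^{1/2}$ error and no stronger Sobolev norm, and that stronger norms can be reached by interpolation at a lower rate. Further linear equations are treated in \cite{ZMM}. To our knowledge, the best exponent in \eqref{eq:beta} was not known for any of the coupled problems of \cite{ZHS}.

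In this work we find these exponents, without changing the method. For two-phase flow we prove \eqref{eq:beta} with $\beta=1$, with no bound on the pressure or on second derivatives (Theorem~\ref{thm:flow}). For both forms of the FSI problem we prove it with $\beta=3/4$ under $C^2$ bounds, with $\beta=2/3$ under $H^2$ bounds, and with $\beta=1-1/(2m-2/\gamma)$ under $W^{m,\gamma}$ bounds (Theorem~\ref{thm:fsi}). All these values are optimal (Theorem~\ref{thm:sharp}). Thus the two kinds of interface problem, which have the same exponent in \cite{ZHS}, have different stability properties.

For two-phase flow we use duality, as in the transposition method \cite{LM}. This requires $L^2$ bounds for the tractions of a Stokes transmission problem. Such bounds are classically derived from Rellich identities; see \cite{FKV}, \cite{EFV} and especially \cite{MW}, which treats a Lipschitz inclusion in the whole space. We use a variable-viscosity form of these identities, which allows the interface to reach the wall. For FSI we remove a gradient from the velocity error, so that only the trace of the pressure on the interface remains in the energy balance. The dynamic interface condition then controls this trace. The gradient comes from a mixed problem in a geometry of the type studied by Brown \cite{Br}, and we estimate it by the variational difference quotients of Savar\'e \cite{Sa}.

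Section~\ref{sec:model} describes the models and Section~\ref{sec:method} recalls the method. The error analysis is in Section~\ref{sec:error}, the examples proving optimality are in Section~\ref{sec:sharp}, and Section~\ref{sec:concl} concludes.

\section{Model description}\label{sec:model}

\subsection{Geometry and notation}

As in \cite{ZHS}, $\Omega\subset\R^d$, $d=2,3$, is a bounded convex polygon or polyhedron, divided by an interface $\Gamma$ into subdomains $\Omega_1,\Omega_2$ with outer normals $n_1,n_2$. We put $\Gamma_i=\partial\Omega_i\setminus\Gamma$. The regularity of $\Gamma$ is not specified in \cite{ZHS}. We assume the following.

\begin{assumption}\label{ass:geo}
There is an open set $G\subset\R^d$ with compact Lipschitz boundary such that $\Omega_1=\Omega\cap G$ and $\Omega_2=\Omega\setminus\overline G$ are Lipschitz domains, $\Gamma=\Omega\cap\partial G$, and $\partial G\cap\partial\Omega$ has zero surface measure. There are vector fields $h^+,h^-\in C_c^\infty(\R^d)^d$ with
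\[
h^\pm\cdot n_\Omega\ge1\ \text{ a.e. on }\partial\Omega,\qquad \pm h^\pm\cdot n_G\ge1\ \text{ a.e. on }\partial G .
\]
\end{assumption}

By a partition of unity, it suffices to find $h^\pm$ locally. So the assumption holds in the \emph{immersed} case $\overline{\Omega_2}\subset\Omega$ for every Lipschitz interface. It holds in the \emph{back-to-back} case if $\partial G$ is $C^1$ near $\partial\Omega$ and its tangent plane at each $x\in\partial G\cap\partial\Omega$ passes through $\Omega$. Indeed, near such an $x$ one can take large multiples of $x-y^\pm$, where $y^+,y^-\in\Omega$ lie on opposite sides of that plane.

We write $\|\cdot\|_A$ and $(\cdot,\cdot)_A$ for the norm and inner product of $L^2(A)$, and omit $A$ when it is the domain of the function. The $H^1$ norm is $\|\cdot\|_1$. We put $(\nabla y)_{ij}=\partial_jy_i$ and $D(y)=\frac12(\nabla y+\nabla y^T)$. Derivatives of piecewise defined functions are taken piecewise. A $C^k$ function on a closed set means the restriction of a $C^k$ function on the whole space.

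Besides the inequalities of Korn and Sobolev, we use Bogovskii's theorem \cite[Section III.3]{Ga}. It states that on a bounded domain that is star-shaped with respect to a ball, $\dv:H^1_0\to L^2_0$ has a right inverse whose norm depends only on $d$ and on the ratio of the diameter to the radius of the ball. Here $L^2_0$ denotes the functions of mean zero.

\subsection{Examples of interface problems}

\subsubsection{The two-phase flow interface problem}

Let $\rho_i,\mu_i>0$ be constants and $\sigma_i(v,p)=2\mu_iD(v)-pI$. For $0<t\le T$ the problem is
\begin{equation}\label{eq:flow}
\begin{aligned}
\rho_i(\partial_tv_i+v_i\cdot\nabla v_i)-\dv\sigma_i(v_i,p_i)&=f_i,&\dv v_i&=0&&\text{in }\Omega_i,\\
\sigma_1n_1+\sigma_2n_2&=g_2,& v_1-v_2&=g_1&&\text{on }\Gamma,
\end{aligned}
\end{equation}
with $v_i$ prescribed on $\Gamma_i$ and at $t=0$. Symbols without the index $i$ denote the corresponding piecewise functions.

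For this problem we allow a prescribed motion of the interface. Let $b$ be a bounded Lipschitz vector field on $\R^d\times[0,T]$ whose flow $X_t$ maps $\Omega$ onto itself, and let $\Omega_i(t)=X_t(\Omega_i(0))$. Assumption~\ref{ass:geo} is then required at every $t$, with $\|h^\pm\|_{W^{1,\infty}}$ bounded uniformly in $t$. The setting of \cite{ZHS} is $b=0$.

\subsubsection{The fluid-structure interaction problem}

Here the interface is stationary, and we use the indices $f$ and $s$ in place of $1$ and $2$. Let $\sigma_s(u)=2\mu_sD(u)+\lambda_s(\dv u)I$ with $\mu_s>0$ and $\lambda_s\ge0$. The fluid satisfies the Navier-Stokes equations in $\Omega_f$, and
\begin{equation}\label{eq:fsi}
\begin{aligned}
\rho_s\partial_tv_s-\dv\sigma_s(u_s)&=f_s,& \partial_tu_s&=v_s&&\text{in }\Omega_s,\\
\sigma_fn_f+\sigma_sn_s&=g_2,& v_f-\partial_tu_s&=g_1&&\text{on }\Gamma,
\end{aligned}
\end{equation}
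with Dirichlet data on $\Gamma_f$ and $\Gamma_s$ and initial data for $v_f,u_s,v_s$. In the \emph{wave-type} form, $v_s$ is an abbreviation for $\partial_tu_s$. In the \emph{parabolic-like} form it is a separate unknown with its own network.

As in \cite{ZHS}, we consider classical solutions and networks of the same regularity. The fluid velocities and $u_s$ are $C^2$, and the pressures and $v_s$ are $C^1$, on the closed space-time subdomains.

\section{DNN/meshfree method for the interface problem}\label{sec:method}

\subsection{The least-squares formulation}

Let $V_i,P_i,U_s,V_s$ be the networks approximating $v_i,p_i,u_s,v_s$. We express the residuals through the errors. Up to sign they are the computable residuals of the networks. We omit the fixed positive weights of \cite{ZHS}, which only affect constants.

For two-phase flow put $e_i=v_i-V_i$ and $\xi_i=p_i-P_i$. The momentum and traction residuals are
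\begin{equation}\label{eq:res}
r_i=\rho_i(\partial_te_i+v_i\cdot\nabla e_i+e_i\cdot\nabla V_i)-\dv\sigma_i(e_i,\xi_i),\qquad r_\sigma=\sum_{i=1}^2\sigma_i(e_i,\xi_i)n_i .
\end{equation}
The loss is $\cR=\cR_0+\cR_1$, where $\cR_0=\|e(0)\|^2$, $\cR_1=\int_0^Tr(t)^2dt$ and
\[
r^2=\sum_{i=1}^2\big(\|r_i\|^2+\|\dv e_i\|^2+\|e_i\|_{\Gamma_i}^2\big)+\|e_1-e_2\|_\Gamma^2+\|r_\sigma\|_\Gamma^2 .
\]

For FSI put $e=v_f-V_f$, $\xi=p_f-P_f$, $\eta=u_s-U_s$ and $w=v_s-V_s$, where $V_s=\partial_tU_s$ in the wave-type form. Define $r_f$ as in \eqref{eq:res}, and
\[
r_s=\rho_s\partial_tw-\dv\sigma_s(\eta),\qquad r_u=\partial_t\eta-w,\qquad r_\sigma=\sigma_f(e,\xi)n_f+\sigma_s(\eta)n_s .
\]
The norm given by $\|y\|_{\rm el}^2=\|y\|^2+(\sigma_s(y),D(y))$ is equivalent to that of $H^1(\Omega_s)$. The loss is again $\cR=\cR_0+\cR_1$, where
\begin{align*}
\cR_0&=\|e(0)\|^2+\|w(0)\|^2+\|\eta(0)\|_{\rm el}^2,\qquad \cR_1=\int_0^Tr(t)^2dt,\\
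r^2&=\|r_f\|^2+\|\dv e\|^2+\|r_s\|^2+\|r_u\|_{\rm el}^2+\|e\|_{\Gamma_f}^2+\|w\|_{\Gamma_s}^2+\|e-\partial_t\eta\|_\Gamma^2+\|r_\sigma\|_\Gamma^2 .
\end{align*}
In the wave-type form $r_u=0$, and $r^2$ also contains $\|\eta\|_{\Gamma_s}^2$. In both forms the trace inequality for $r_u$ gives $\|e-w\|_\Gamma\le Cr$.

\subsection{The DNN/meshfree method}

The loss is a finite sum of integrals $\int_{\mathfrak D_j}\mathcal G_j(\cdot\,;\Theta)$ of nonnegative functions, where $\Theta$ collects the network parameters. The method replaces the $j$-th integral by the mean $\cF_j(\Theta)$ of $\mathcal G_j$ over $M_j$ sampling points and minimizes $\sum_j\cF_j$. Let $\Theta^*$ be the computed parameter, which need not be a minimizer. We retain the quadrature hypothesis of \cite{MM,ZHS}.

\begin{assumption}\label{ass:quad}
For every $j$ there are $\alpha_j>0$ and $C^j_{quad}$ such that
\[
|\mathfrak D_j|^{-1}\int_{\mathfrak D_j}\mathcal G_j(\cdot\,;\Theta^*)\le\cF_j(\Theta^*)+C^j_{quad}M_j^{-\alpha_j}.
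\]
\end{assumption}

Let $\cQ_0$ be the sum of the right-hand sides over the initial terms, and $\cQ_1$ their sum over all other terms. At $\Theta^*$ we then have
\begin{equation}\label{eq:quad}
\cR_0\le C\cQ_0,\qquad \cR_1\le C\cQ_1 .
\end{equation}
In this notation, \cite{ZHS} bounds the squared error by $C(\cQ_0+\cQ_1^{1/2})$ for each of the three problems.

\section{Error analysis}\label{sec:error}

Constants $C$ may depend on the geometry, $T$, $b$, the physical parameters, the $C^1$ norms of the exact fluid velocities, and the indices $m,\gamma$ below. They never depend on the networks. We put
\[
g(t)=1+\|\nabla V(t)\|_{L^3},\qquad C_V=C\exp\Big(C\int_0^Tg(t)^2dt\Big),
\]
where $V$ is the velocity network on the fluid region.

\subsection{Stationary estimates}

The first lemma says, in weak form, that the tractions of the two-phase Stokes problem belong to $L^2(\Gamma)$ and $L^2(\partial\Omega)$.

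\begin{lemma}\label{lem:stokes}
Let Assumption~\ref{ass:geo} hold and $\mu_1\ne\mu_2$. Let $f\in L^2(\Omega)^d$ and $Z\in H^1_0(\Omega)^{d\times d}$. Suppose that $(z,q)\in H^1_0(\Omega)^d\times L^2_0(\Omega)$ and $\sigma=2\mu D(z)-qI$ satisfy
\begin{equation}\label{eq:stokes}
\dv z=0,\qquad(\sigma,\nabla y)=(f,y)+(Zn_1,y)_\Gamma\quad\text{for all }y\in H^1_0(\Omega)^d.
\end{equation}
Then, for every $y$ whose restrictions $y_i$ to $\Omega_i$ are Lipschitz,
\begin{equation}\label{eq:traction}
\Big|\sum_{i=1}^2(\sigma,\nabla y_i)_{\Omega_i}-(f,y)-(Zn_1,y_1)_\Gamma\Big|\le C(\|f\|+\|Z\|_1)\big(\|y_1-y_2\|_\Gamma+\|y\|_{\partial\Omega}\big).
\end{equation}
The constant depends only on $\Omega$, $\mu_1$, $\mu_2$ and $\|h^\pm\|_{W^{1,\infty}}$.
\end{lemma}

\begin{proof}
The divergence theorem for $h^+|y|^2$ on $\Omega_1$ gives
\begin{equation}\label{eq:trace}
\|y\|_\Gamma\le C\|y\|_1\qquad\text{for }y\in H^1_0(\Omega).
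\end{equation}
Hence \eqref{eq:stokes} has a unique solution, and $\|z\|_1+\|q\|\le CA$ with $A=\|f\|+\|Z\|_1$. By density we may assume that $f$ and $Z$ are smooth with compact support in $\Omega$.

\emph{Step 1: regularization.} Let $h=h^+$ if $\mu_2>\mu_1$ and $h=h^-$ otherwise. Let $\omega_\delta\ge0$ be a mollifier of radius $\delta$, and put $\chi=\omega_\delta*1_G$ and $\mu_\delta=\mu_2+(\mu_1-\mu_2)\chi$. Since
\begin{equation}\label{eq:chi}
\nabla\chi(x)=-\int_{\partial G}\omega_\delta(x-x')\,n_G(x')\,dS(x'),
\end{equation}
we have $h\cdot\nabla\mu_\delta\ge\frac12|\nabla\mu_\delta|$ for small $\delta$. Consequently
\begin{equation}\label{eq:difftrace}
\int|y|^2|\nabla\chi|\le2\Big|\int\chi\dv(h|y|^2)\Big|\le C\|y\|_1^2\qquad\text{for }y\in H^1_0(\Omega).
\end{equation}
Exhaust $\Omega$ by smooth convex domains $\Omega^j$. A limit of outer normals of $\Omega^j$, taken at points converging to $x\in\partial\Omega$, is a nonnegative combination of the normals of the faces through $x$. Its coefficients sum to at least one. So $h\cdot n\ge\frac12$ on $\partial\Omega^j$ for large $j$.

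In Steps 1--3, let $(z,q)$ denote instead the smooth solution of
\[
-\dv\sigma=F:=f-Z\nabla\chi,\quad\dv z=0\ \text{ in }\Omega^j,\qquad z=0\ \text{ on }\partial\Omega^j,\qquad\int_{\Omega^j}q=0,
\]
with viscosity $\mu=\mu_\delta$. Put $U=|\nabla z|+|q|$. By \eqref{eq:difftrace}, $\|F\|_{H^{-1}(\Omega^j)}\le CA$. Korn's inequality and Bogovskii's theorem give $\|U\|\le CA$, uniformly in $\delta$ and $j$.

\emph{Step 2: two Rellich identities.} Write $D=D(z)$, $W=\nabla z-D$ and $\partial_h=h\cdot\nabla$. Define
\[
d\nu=|\nabla\mu|\,dx|_{\Omega^j}+dS|_{\partial\Omega^j},\qquad B=\int_{\Omega^j}(|F|U+U^2)\,dx .
\]
Below, $O(U^2)$ collects the terms in which $h$ is differentiated. Since $\sigma:\partial_h\nabla z=\mu\partial_h|D|^2$,
\[
\dv\big(\mu|D|^2h-\sigma\partial_hz\big)=(\partial_h\mu)|D|^2+F\cdot\partial_hz+O(U^2).
\]
On $\partial\Omega^j$ we have $\nabla z=\partial_nz\otimes n$ and $\partial_nz\cdot n=0$. Thus $|W|=|D|$ there, and the normal component of the field on the left equals $-\mu|D|^2h\cdot n$. Integration gives
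\begin{equation}\label{eq:rel1}
\int|D|^2d\nu\le CB .
\end{equation}

To control the pressure and the rotation, consider
\[
J=\Big(\frac{q^2}{\mu}-2\mu|W|^2\Big)h-4qDh+8\mu W^TDh .
\]
With summation over repeated indices, the product rule gives
\begin{align*}
\dv J={}&-(\partial_h\mu)\Big(\frac{q^2}{\mu^2}+2|W|^2\Big)+\frac{2q}{\mu}\,h\cdot(\nabla q-2\mu\dv D)-4Dh\cdot(\nabla q-2\mu\dv W)\\
&+8(W\nabla\mu)\cdot Dh+\big(8\mu W_{il}h_k\partial_lD_{ik}-2\mu\partial_h|W|^2\big)+O(U^2).
\end{align*}
The last bracket vanishes, because $\partial_kW_{il}=\partial_lD_{ik}-\partial_iD_{lk}$ and $W$ is antisymmetric. Moreover $\dv W=\dv D$, as $\dv z=0$, and the equation reads $\nabla q-2\mu\dv D=F+2D\nabla\mu$. Therefore
\[
\Big|\dv J+(\partial_h\mu)\Big(\frac{q^2}{\mu^2}+2|W|^2\Big)\Big|\le C\big(|\nabla\mu||D|U+|F|U+U^2\big).
\]
On $\partial\Omega^j$ we have $J\cdot n\ge q^2/(2\mu)-C|D|U$, since $|W|=|D|$. Integration gives
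\[
\int(q^2+|W|^2)\,d\nu\le C\int|D|U\,d\nu+CB .
\]
Together with \eqref{eq:rel1} and Young's inequality, this yields $\int U^2d\nu\le CB$. Now $|\nabla\mu|=|\mu_1-\mu_2||\nabla\chi|$, so \eqref{eq:difftrace} applied to $Z$ gives $B\le CA^2+CA(\int U^2d\nu)^{1/2}$. We conclude that
\begin{equation}\label{eq:rel2}
\int_{\Omega^j}U^2|\nabla\chi|\,dx+\int_{\partial\Omega^j}U^2dS\le CA^2 .
\end{equation}

\emph{Step 3: testing.} Extend $y_1,y_2$ to Lipschitz functions on $\R^d$ and test the equation with $y^\delta=\chi y_1+(1-\chi)y_2$. This gives
\begin{multline*}
\int_{\Omega^j}\Big(\sigma:\big(\chi\nabla y_1+(1-\chi)\nabla y_2\big)-f\cdot y^\delta+Z\nabla\chi\cdot y_1\Big)\\
=\int_{\partial\Omega^j}\sigma n\cdot y^\delta+\int_{\Omega^j}\big((1-\chi)Z-\sigma\big)\nabla\chi\cdot(y_1-y_2).
\end{multline*}
By \eqref{eq:rel2} and \eqref{eq:difftrace}, the modulus of the right-hand side is at most
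\begin{equation}\label{eq:rhs}
CA\Big(\int_{\partial\Omega^j}|y^\delta|^2+\int_\Omega|y_1-y_2|^2|\nabla\chi|\Big)^{1/2}.
\end{equation}

\emph{Step 4: the limit.} Extend the regularized solutions by zero, let $j\to\infty$, and then let $\delta\to0$. These solutions are bounded in $H^1_0\times L^2_0$, and $\mu_\delta\to\mu$ boundedly a.e. Using \eqref{eq:chi} and test functions in $C_c^\infty(\Omega)$, we see that every weak limit is the solution of \eqref{eq:stokes}. So the left-hand side in Step 3 tends to the expression estimated in \eqref{eq:traction}.

The nearest-point projection maps $\partial\Omega$ onto $\partial\Omega^j$, is $1$-Lipschitz, and tends uniformly to the identity. Hence $\limsup_j\|y^\delta\|_{\partial\Omega^j}\le\|y^\delta\|_{\partial\Omega}$. Since $\partial G\cap\partial\Omega$ is a null set, $\|y^\delta\|_{\partial\Omega}\to\|y\|_{\partial\Omega}$. For the same reason, and by \eqref{eq:chi}, the upper limit of the second integral in \eqref{eq:rhs} is at most $\|y_1-y_2\|_\Gamma^2$. This proves \eqref{eq:traction}.
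\end{proof}

The next two lemmas are used for FSI. For a domain $O$, put $O^\delta=\{x\in O:\dist(x,\partial O)<\delta\}$. Let
\[
H=\{\psi\in H^1(\Omega):\psi=0\text{ in }\Omega_s\}.
\]
Given $e\in C^1(\overline{\Omega_f})^d$, set
\[
\ell(\psi)=-(\dv e,\psi)_{\Omega_f}+(e\cdot n_f,\psi)_{\Gamma_f},\qquad\epsilon=\|\dv e\|+\|e\|_{\Gamma_f}.
\]
For $\psi\in H$ we have $\ell(\psi)=(e,\nabla\psi)_{\Omega_f}$. Let $\phi\in H$ solve $(\nabla\phi,\nabla\psi)=\ell(\psi)$ for all $\psi\in H$. Then $\nabla\phi$ is the orthogonal projection of $e$ onto $\nabla H$ in $L^2(\Omega_f)^d$.

\begin{lemma}\label{lem:lift}
Under Assumption~\ref{ass:geo} we have $\|\nabla\phi\|\le C\epsilon$. Moreover, there is $\delta_0\in(0,1]$, depending only on the geometry, such that
\begin{align}
|(\nabla\phi,\nabla\psi)_{\Omega_f}-\ell(\psi)|&\le C\epsilon\|\psi\|_\Gamma,\label{eq:flux}\\
|(\nabla\phi,\dv S)_{\Omega_f}|&\le C\epsilon\big(\delta^{-1/2}\|S\|+\delta^{1/2}\|\nabla S\|_{\Omega_f^\delta}\big)\label{eq:visc}
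\end{align}
for $0<\delta\le\delta_0$, all Lipschitz functions $\psi$ and all Lipschitz matrix fields $S$ on $\overline{\Omega_f}$.
\end{lemma}

\begin{proof}
The first bound follows from the Poincar\'e and trace inequalities. The main point is the boundary layer estimate
\begin{equation}\label{eq:strip}
\|\nabla\phi\|_{\Omega_f^\delta}\le C\delta^{1/2}\epsilon .
\end{equation}

Let $\Phi_\tau$ be the flow of $k=-h^-$. For $O=\Omega$ and for $O=\R^d\setminus\overline G$ we have $k\cdot n_O\le-1$ a.e. on $\partial O$. We claim that, for small $\tau>0$,
\begin{equation}\label{eq:inward}
\dist(x,O)\le\tau/8\quad\Longrightarrow\quad B(\Phi_\tau(x),\tau/8)\subset O .
\end{equation}
Indeed, let $|\zeta-k(x)|\le\frac12$. On a ball of fixed radius about $x$ we have $\partial_\zeta1_O=-\zeta\cdot n_O\,dS\ge0$, so short translations in the direction $\zeta$ preserve $\overline O$ near $x$. Choose $x'\in\overline O$ with $|x-x'|\le\tau/8$. Since $\Phi_\tau(x)=x+\tau k(x)+O(\tau^2)$, each point of the ball in \eqref{eq:inward} equals $x'+\tau\zeta$ for such a $\zeta$. So the ball lies in the interior of $\overline O$, which is $O$.

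By \eqref{eq:inward}, $\phi_\tau=\phi\circ\Phi_\tau$ belongs to $H$ and vanishes within distance $\tau/8$ of $\Gamma$. Also, $L_\tau=\Omega\setminus\Phi_\tau(\Omega)$ contains all points of $\Omega$ at distance less than $\tau/8$ from $\partial\Omega$. A change of variables gives
\[
\|\nabla\phi_\tau\|^2\le\|\nabla\phi\|^2-\|\nabla\phi\|_{L_\tau}^2+C\tau\epsilon^2 .
\]
The map $(\tau',x)\mapsto\Phi_{\tau'}(x)$ sends $(0,\tau)\times\partial\Omega$ injectively into $L_\tau$, with Jacobian bounded below. Integration along trajectories therefore yields
\[
\|\phi_\tau-\phi\|_{\partial\Omega}\le C\tau^{1/2}\|\nabla\phi\|_{L_\tau},\qquad\|\phi_\tau-\phi\|_\Omega\le C\tau\|\nabla\phi\| .
\]
(Both inequalities hold for smooth functions and extend to $H^1(\Omega)$ by density.) The equation for $\phi$ gives
\[
\|\nabla(\phi_\tau-\phi)\|^2=\|\nabla\phi_\tau\|^2-\|\nabla\phi\|^2-2\ell(\phi_\tau-\phi).
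\]
Combining the last three displays, we obtain
\[
\|\nabla(\phi_\tau-\phi)\|^2+\|\nabla\phi\|_{L_\tau}^2\le C\tau\epsilon^2+C\tau^{1/2}\epsilon\|\nabla\phi\|_{L_\tau}.
\]
Both terms on the left are thus at most $C\tau\epsilon^2$. The first controls $\nabla\phi$ near $\Gamma$, where $\phi_\tau=0$, and the second controls it near $\partial\Omega$. Taking $\tau=8\delta$ proves \eqref{eq:strip}.

For \eqref{eq:flux}, put $\theta=\min\{1,\dist(\cdot,\Gamma)/\delta\}$. The zero extension of $\theta\psi$ lies in $H$, so \eqref{eq:strip} gives
\[
|(\nabla\phi,\theta\nabla\psi)-\ell(\theta\psi)|=|(\nabla\phi,\psi\nabla\theta)|\le C\epsilon\,\delta^{-1/2}\|\psi\|_{\Omega_f\cap\{\dist(\cdot,\Gamma)<\delta\}} .
\]
Let $\delta\to0$. The left-hand side tends to that of \eqref{eq:flux}. The upper limit of the right-hand side is at most $C\epsilon\|\psi\|_\Gamma$, because $\psi$ is continuous, $\partial G$ is Lipschitz and $\overline\Gamma\setminus\Gamma$ is a null set.

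For \eqref{eq:visc}, choose instead $\theta\in C_c^\infty(\Omega_f)$ with $0\le\theta\le1$, $\theta=1$ on $\Omega_f\setminus\Omega_f^\delta$ and $|\nabla\theta|\le C/\delta$. Since $\Delta\phi=\dv e$ in $\Omega_f$, the field $Y=\theta\nabla\phi$ belongs to $H^1_0(\Omega_f)^d$. By \eqref{eq:strip},
\[
\|\nabla Y\|^2=\|\dv Y\|^2+\|\operatorname{curl}Y\|^2\le C\epsilon^2+C\delta^{-2}\|\nabla\phi\|^2_{\Omega_f^\delta}\le C\delta^{-1}\epsilon^2 .
\]
Now write $(\nabla\phi,\dv S)=-(\nabla Y,S)+((1-\theta)\nabla\phi,\dv S)$ and use \eqref{eq:strip} once more.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $O$ be a bounded Lipschitz domain, $m\ge2$ an integer, $2\le\gamma\le\infty$ and $\kappa=m-1/\gamma$. For all small $\delta>0$ and all $S\in W^{m-1,\gamma}(O)$,
\[
\|S\|_{\partial O}+\delta^{1/2}\|\nabla S\|_{O^\delta}\le C\big(\delta^{-1/2}\|S\|_O+\delta^{\kappa-1}\|\nabla^{m-1}S\|_{L^\gamma(O)}\big).
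\]
\end{lemma}

\begin{proof}
Use finitely many charts in which $O$ is given by $x_d>a(x')$. Cover $O^\delta$, with bounded overlap, by cells $\{x'\in Q,\ 0<x_d-a(x')<C\delta\}$, where $Q$ is a cube of side $\delta$. After dilation by $1/\delta$ the cells are uniformly Lipschitz. On each dilated cell, the $L^2$ norms of the trace and of the gradient are bounded by $C(\|S\|+\|\nabla^{m-1}S\|)$. Scaling back and summing the squares, we bound the left-hand side by
\[
C\big(\delta^{-1/2}\|S\|_O+\delta^{m-3/2}\|\nabla^{m-1}S\|_{O^{C\delta}}\big).
\]
H\"older's inequality and $|O^{C\delta}|\le C\delta$ finish the proof.
\end{proof}

\subsection{Error analysis of the DNN method for two interface problems}

\subsubsection{Example 1: The two-phase flow interface problem}

Let Assumption~\ref{ass:geo} hold and $\mu_1\ne\mu_2$. Put $c_i=v_i-b$, and define for piecewise $H^1$ fields the symmetric form
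\[
a_t(y,z)=\sum_{i=1}^2\int_{\Omega_i(t)}\Big(2\mu_iD(y):D(z)+\rho_ic_i\cdot\nabla(y\cdot z)+\Lambda\,y\cdot z\Big)dx .
\]
The middle term accounts for flow through the interface. By Korn's inequality we can fix $\Lambda$ so that $a_t$ is coercive on $H^1_0(\Omega)^d$, uniformly in $t$. Let $\mathbb V=\{y\in H^1_0(\Omega)^d:\dv y=0\}$. In place of the kinetic energy we use
\[
N(t)=\max_{y\in\mathbb V}\Big\{(\rho e,y)-\tfrac12a_t(y,y)\Big\}.
\]
Let $z=z(t)$ be the maximizer. There is $q\in L^2_0(\Omega)$ with $a_t(z,y)-(q,\dv y)=(\rho e,y)$ for all $y\in H^1_0(\Omega)^d$, and
\begin{equation}\label{eq:N}
C^{-1}\|z\|_1^2\le N\le C\|z\|_1^2,\qquad\|z\|_1+\|q\|\le C\|e\| .
\end{equation}

\emph{The duality estimate.} Put $c_\Gamma=\rho_1c_1-\rho_2c_2$, using Lipschitz extensions of $v_1,v_2$ to $\Omega$. For piecewise $H^1$ fields $y$, integration by parts gives
\[
\sum_{i=1}^2\int_{\Omega_i}\rho_ic_i\cdot\nabla(y_i\cdot z)=-(\rho(\dv c)z,y)+((c_\Gamma\cdot n_1)z,y_1)_\Gamma+(\rho_2(c_2\cdot n_1)z,y_1-y_2)_\Gamma .
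\]
Hence $(z,q)$ solves \eqref{eq:stokes} with $f=\rho e-\Lambda z+\rho(\dv c)z$ and $Z=-z\otimes c_\Gamma$. By \eqref{eq:N}, $\|f\|+\|Z\|_1\le C\|e\|$. For $y=e$, the expression estimated in \eqref{eq:traction} equals
\[
a_t(e,z)-(\rho e,e)-(q,\dv e)-(\rho_2(c_2\cdot n_1)z,e_1-e_2)_\Gamma .
\]
Lemma~\ref{lem:stokes}, \eqref{eq:trace} and \eqref{eq:N} now give
\begin{equation}\label{eq:dual}
|a_t(e,z)-(\rho e,e)|\le Cr\|e\| .
\end{equation}

\emph{The derivative of $N$.} Write $\dot e=\partial_te+b\cdot\nabla e$. We claim that $N$ is Lipschitz and that
\begin{equation}\label{eq:Nprime}
N'\le(\rho\dot e,z)+C\|e\|\|z\|_1\qquad\text{for a.e. }t .
\end{equation}
For $t,t'\in[0,T]$, the map $\Psi=X_t\circ X_{t'}^{-1}$ takes $\Omega_i(t')$ onto $\Omega_i(t)$. Both $\Psi$ and $\Psi^{-1}$ differ from the identity by at most $C|t-t'|$ in $W^{1,\infty}$. Thus $\|\dv(z\circ\Psi)\|\le C|t-t'|\|z\|_1$, where $z=z(t)$. Bogovskii's theorem provides $y\in\mathbb V$ with $\|y-z\circ\Psi\|_1\le C|t-t'|\|z\|_1$. We use $y$ as a competitor for $N(t')$ and change variables. Since $c_1,c_2$ are Lipschitz in $(x,t)$, the result is
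\[
N(t)-N(t')\le\int_\Omega\rho(x,t)\big(e(x,t)-e(\Psi^{-1}x,t')\big)\cdot z\,dx+C|t-t'|\big(\|e(t')\|+\|z\|_1\big)\|z\|_1 .
\]
This holds for either order of $t$ and $t'$, so $N$ is Lipschitz. Dividing by $t-t'>0$, letting $t'\uparrow t$ and using \eqref{eq:N} gives \eqref{eq:Nprime}.

\emph{The evolution.} We test \eqref{eq:res} with $z\in\mathbb V$. The pressure and the outer boundary terms vanish, and we find
\begin{align*}
(\rho\dot e,z)+a_t(e,z)&=\sum_{i=1}^2(r_i,z)_{\Omega_i}+(r_\sigma,z)_\Gamma+(\rho c\cdot\nabla z+\Lambda z,e)-(\rho e\cdot\nabla V,z)\\
&\le C(r+g\|e\|)\|z\|_1 .
\end{align*}
The last term was bounded by $C\|e\|\|\nabla V\|_{L^3}\|z\|_{L^6}$. With \eqref{eq:N}--\eqref{eq:Nprime} we obtain $N'+(\rho e,e)\le Cr\|e\|+Cg\|e\|N^{1/2}$, and therefore
\begin{equation}\label{eq:odeflow}
N'+\tfrac12(\rho e,e)\le Cg^2N+Cr^2 .
\end{equation}

\begin{thm}\label{thm:flow}
Consider the two-phase flow problem \eqref{eq:flow} with $\mu_1\ne\mu_2$ and a stationary or prescribed moving interface satisfying Assumption~\ref{ass:geo}. For all networks,
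\begin{equation}\label{eq:mainflow}
\int_0^T\sum_{i=1}^2\|v_i-V_i\|_{\Omega_i(t)}^2\,dt\le C_V\,\cR .
\end{equation}
Under Assumption~\ref{ass:quad}, the DNN/meshfree solution satisfies
\[
\int_0^T\sum_{i=1}^2\|v_i-V_i\|_{\Omega_i(t)}^2\,dt\le C_V\sum_j\big(\cF_j(\Theta^*)+C^j_{quad}M_j^{-\alpha_j}\big).
\]
\end{thm}

\begin{proof}
We have $N(0)\le C\cR_0$ by \eqref{eq:N}. Multiply \eqref{eq:odeflow} by $\exp(-C\int_0^tg^2)$, integrate, and use $N(T)\ge0$. This gives \eqref{eq:mainflow}. The second estimate follows from \eqref{eq:quad}.
\end{proof}

\begin{remark}\label{rem:equal}\rm
The condition $\mu_1\ne\mu_2$ enters only through Lemma~\ref{lem:stokes}. It can be dropped for a stationary smooth immersed interface. Suppose $\mu_1=\mu_2$. The trace theorem and a divergence correction in $H^2_0(\Omega_2)$ lift the traction $Zn_1\in H^{1/2}(\Gamma)$ to a pair in $H^2(\Omega_2)\times H^1(\Omega_2)$ whose velocity is solenoidal and vanishes on $\Gamma$. After subtracting its zero extension, we are left with a Dirichlet Stokes problem with an $L^2$ force. On a convex polygon or polyhedron its solution is bounded in $H^2\times H^1$ by that force \cite{KO,Da}. Green's formula then gives \eqref{eq:traction}.
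\end{remark}

\subsubsection{Example 2: The FSI problems}

We treat both forms together, under Assumption~\ref{ass:geo}. Fix an integer $m\ge2$ and $2\le\gamma\le\infty$, and set
\[
\kappa=m-\frac1\gamma,\qquad K(t)=\|\nabla^me\|_{L^\gamma(\Omega_f)}+\|\nabla^m\eta\|_{L^\gamma(\Omega_s)},\qquad K_{m,\gamma}=\|K\|_{L^2(0,T)} .
\]
We assume that $K_{m,\gamma}$ is finite, which is automatic for $m=2$. Let $\phi(t)$ be the potential associated with $e(t)$ in Lemma~\ref{lem:lift}. Put $e^\circ=e-\nabla\phi$, $S=2\mu_fD(e)$, $S_s=\sigma_s(\eta)$, and
\[
E=\rho_f\|e^\circ\|^2+\rho_s\|w\|^2+(S_s,D(\eta)),\qquad Y^2=\|e\|_1^2+\|w\|^2+\|D(\eta)\|^2 .
\]
Korn's inequality and $\|\nabla\phi\|\le Cr$ give
\begin{equation}\label{eq:Y}
Y^2\le C\big(E+\|D(e)\|^2+r^2\big).
\end{equation}

The map $e\mapsto e^\circ$ is an orthogonal projection that does not depend on time. Hence $(\partial_te,e^\circ)=\frac12\frac{d}{dt}\|e^\circ\|^2$, and no time derivative of a residual is needed. We multiply the fluid equation by $e-\nabla\phi$, integrating by parts only in the product with $e$, and we test the structural equation with $w=\partial_t\eta-r_u$. On $\Gamma$ we use
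\[
\sigma_f(e,\xi)n_f\cdot e+S_sn_s\cdot w=r_\sigma\cdot e-S_sn_s\cdot(e-w).
\]
The sum of the two identities is
\begin{align}
\tfrac12E'+2\mu_f\|D(e)\|^2={}&-\rho_f(v_f\cdot\nabla e+e\cdot\nabla V_f,e^\circ)\notag\\
&+(r_f,e^\circ)+(r_s,w)+(S_s,D(r_u))+(r_\sigma,e)_\Gamma\notag\\
&+(Sn_f,e)_{\Gamma_f}+(S_sn_s,w)_{\Gamma_s}-(S_sn_s,e-w)_\Gamma-(\nabla\phi,\dv S)\notag\\
&+(\nabla\phi,\nabla\xi)-\ell(\xi).\label{eq:energy}
\end{align}

The first line on the right is at most $CgYE^{1/2}$, because $\|e\cdot\nabla V_f\|\le\|e\|_{L^6}\|\nabla V_f\|_{L^3}$. The second line is at most $CrY$. Decrease $\delta_0$ so that Lemma~\ref{lem:layer} applies to $\Omega_f$ and $\Omega_s$. For $0<\delta\le\delta_0$ that lemma gives
\[
\|S\|_{\partial\Omega_f}+\delta^{1/2}\|\nabla S\|_{\Omega_f^\delta}+\|S_s\|_{\partial\Omega_s}\le CB_\delta,\qquad B_\delta:=\delta^{-1/2}Y+\delta^{\kappa-1}K .
\]
By this and \eqref{eq:visc}, the third line is at most $CrB_\delta$. By \eqref{eq:flux}, the fourth line is at most $Cr\|\xi\|_\Gamma$. The dynamic interface residual determines this trace:
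\[
\xi n_f=Sn_f+S_sn_s-r_\sigma\ \text{ on }\Gamma,\qquad\text{so}\qquad\|\xi\|_\Gamma\le C(B_\delta+r).
\]
We insert these bounds in \eqref{eq:energy} and use \eqref{eq:Y} and Young's inequality. This gives
\[
E'+2\mu_f\|D(e)\|^2\le Cg^2E+C\big(\delta^{-1}r^2+\delta^{\kappa-1}Kr\big).
\]
Only the last bracket depends on $\delta$, so $\delta$ may be chosen separately at each time. We take $\delta=\min\{\delta_0,(r/K)^{1/\kappa}\}$ if $rK\ne0$, and $\delta=\delta_0$ otherwise. Then
\begin{equation}\label{eq:odefsi}
E'+2\mu_f\|D(e)\|^2\le Cg^2E+C\big(r^2+K^{1/\kappa}r^{2-1/\kappa}\big).
\end{equation}

We state the result for the quantity
\[
\cE=\int_0^T\|e\|_{H^1(\Omega_f)}^2dt+\sup_{0\le t\le T}\Big(\rho_s\|w\|^2+2\mu_s\|D(\eta)\|^2+\lambda_s\|\dv\eta\|^2\Big).
\]
Up to a constant, it dominates the squared error estimated in \cite{ZHS}, namely
\[
\cE_0=\int_0^T\Big(\rho_f\|e\|^2+\rho_s\|w\|^2+2\mu_s\|D(\eta)\|^2+\lambda_s\|\dv\eta\|^2\Big)dt .
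\]

\begin{thm}\label{thm:fsi}
Consider the FSI problem \eqref{eq:fsi}, in the wave-type or the parabolic-like form, under Assumption~\ref{ass:geo}. Let $m\ge2$ be an integer, $2\le\gamma\le\infty$ and $\kappa=m-1/\gamma$. For all networks,
\begin{equation}\label{eq:mainfsi}
\cE\le C_V\Big(\cR_0+\cR_1+K_{m,\gamma}^{1/\kappa}\,\cR_1^{\,1-\frac1{2\kappa}}\Big).
\end{equation}
Under Assumption~\ref{ass:quad}, the DNN/meshfree solution satisfies the same estimate with $\cQ_0,\cQ_1$ in place of $\cR_0,\cR_1$. In particular,
\[
\cE\le C_V\big(\cQ_0+\cQ_1+K_{2,\infty}^{1/2}\,\cQ_1^{3/4}\big),
\]
where $K_{2,\infty}$ is bounded in terms of the $C^2$ norms of $v_f,u_s,V_f,U_s$.
\end{thm}

\begin{proof}
We have $E(0)\le C\cR_0$. H\"older's inequality gives
\[
\int_0^TK^{1/\kappa}r^{2-1/\kappa}dt\le K_{m,\gamma}^{1/\kappa}\,\cR_1^{\,1-1/(2\kappa)} .
\]
By \eqref{eq:odefsi} and Gr\"onwall's inequality, $\sup_tE+\int_0^T\|D(e)\|^2dt$ is bounded by the right-hand side of \eqref{eq:mainfsi}. Now \eqref{eq:Y} gives \eqref{eq:mainfsi}, and \eqref{eq:quad} gives the remaining statements.
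\end{proof}

\begin{remark}\rm
For a stationary interface and small loss, $C_V$ can be chosen independently of the networks. Suppose that the fluid velocity error is bounded by $L$ in the piecewise $L^2_tH^2_x$ norm and, for FSI, that $K_{m,\gamma}\le L$. Then $C_V$ is bounded in terms of $L$, so $\|e\|_{L^2_tL^2_x}\to0$ as $\cR\to0$. Since $\|\nabla e\|_{L^3}\le C\|e\|^{1/4}\|e\|_{H^2}^{3/4}$, we have $\|\nabla e\|_{L^2_tL^3_x}\le1$ once $\cR$ is below a threshold depending on $L$. Then $\int_0^Tg^2$ is bounded in terms of the exact solution alone.
\end{remark}

\begin{remark}\rm
If all $M_j$ are of order $M$ and $\alpha_j=\alpha$, the quadrature contribution to the squared error in \cite{ZHS} is $M^{-\alpha/2}$. Under the same bounds on the networks, it is now $M^{-\alpha}$ for two-phase flow and $M^{-3\alpha/4}$ for FSI.
\end{remark}

\section{Optimality of the exponents}\label{sec:sharp}

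For FSI we use a translate of the computational domain of \cite{ZHS}. In two dimensions, $\Omega=(-\frac32,\frac32)^2$ and $\Omega_s$ is the unit disk. In three dimensions we take the products of these sets with $(0,1)$. Both configurations satisfy Assumption~\ref{ass:geo}. We use the theorem of Hornik \cite{Ho} that $\tanh$ networks with one hidden layer approximate every $C^m$ function, together with its derivatives up to order $m$, uniformly on compact sets.

\begin{thm}\label{thm:sharp}
Let the physical parameters be arbitrary.

{\rm(a)} For every classical solution of \eqref{eq:flow} there is a sequence of $\tanh$ networks, with velocities bounded in $C^2$ and pressures bounded in $C^1$, such that $0<\cR\to0$ and $\int_0^T\|e\|^2dt\ge c\,\cR$ for some $c>0$.

{\rm(b)} Consider either form of the FSI problem in the geometry above, with zero data. Let $m,\gamma,\kappa$ be as in Theorem~\ref{thm:fsi}. There is a sequence of $\tanh$ networks, with $C_V$ and $K_{m,\gamma}$ bounded, such that $0<\cR\to0$ and
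\[
\cE_0\ge c\,\cR^{\,1-\frac1{2\kappa}}\qquad\text{for some }c>0.
\]
If $\gamma=\infty$, then $V_f,U_s,V_s$ are bounded in $C^m$ and $P_f$ is bounded in $C^{m-1}$, in space and time. In particular, $3/4$ is the best exponent under the hypotheses of \cite{ZHS}.
\end{thm}

\begin{proof}
(a) Let $y$ be a constant unit vector, and take $V_i=v_i-\varepsilon y$ and $P_i=p_i$. As $\varepsilon\to0$, both $\cR$ and the squared error are of exact order $\varepsilon^2$. Both are continuous with respect to the $C^2\times C^1$ norm of $(V,P)$. So sufficiently accurate network approximations have the same properties.

(b) Let $d=2$, and let $(\varrho,\theta)$ be polar coordinates. For a stream function $\psi$, let $\nabla^\perp\psi$ have the polar components $(\varrho^{-1}\partial_\theta\psi,-\partial_\varrho\psi)$. For large integers $k$ define
\begin{align*}
\eta_k&=\nabla^\perp\big(k^{-1}\varrho^k\sin k\theta\big)&&\text{in }\Omega_s,\\
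e_k&=-\frac{\mu_s}{\mu_f}\nabla^\perp\Big(k^{-1}\big((1-k)\varrho^{-k}+k\varrho^{2-k}\big)\sin k\theta\Big)&&\text{in }\Omega_f,\\
\xi_k&=-4\mu_s(k-1)\varrho^{-k}\cos k\theta&&\text{in }\Omega_f .
\end{align*}
The field $\eta_k$ is harmonic and solenoidal, so $\dv\sigma_s(\eta_k)=0$. Also $\dv e_k=0$. Since $\varrho^{-k}\sin k\theta$ is harmonic and $\Delta(\varrho^{2-k}\sin k\theta)=4(1-k)\varrho^{-k}\sin k\theta$, we have $\mu_f\Delta e_k=\nabla\xi_k$. Thus $\dv\sigma_f(e_k,\xi_k)=0$.

For $y=\nabla^\perp(\varrho^l\sin k\theta)$ one has, at $\varrho=1$,
\[
2D(y)_{\varrho\varrho}=2k(l-1)\cos k\theta,\qquad 2D(y)_{\varrho\theta}=-\big(l(l-2)+k^2\big)\sin k\theta .
\]
Taking $l=k$, $-k$ and $2-k$, we find that $\sigma_s(\eta_k)$ and $\sigma_f(e_k,\xi_k)$ both satisfy
\[
\sigma_{\varrho\varrho}=2\mu_s(k-1)\cos k\theta,\qquad\sigma_{\varrho\theta}=-2\mu_s(k-1)\sin k\theta\qquad\text{on }\Gamma .
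\]
So the tractions, which have size $k$, balance exactly.

Next, $(1-k)\varrho^{-k}+k\varrho^{2-k}=\varrho^{-k}(1+k(\varrho^2-1))$. Hence, for $0\le j\le m$, each of $|\nabla^j\eta_k|$, $|\nabla^je_k|$ and $k^{-1}|\nabla^j\xi_k|$ is bounded on its domain by
\begin{equation}\label{eq:layerbound}
Ck^j\exp(-ck|\varrho-1|).
\end{equation}
Finally, $\eta_k=\nabla(k^{-1}\varrho^k\cos k\theta)$. So $|D(\eta_k)|^2=2(k-1)^2\varrho^{2k-4}$ and $\|D(\eta_k)\|^2=2\pi(k-1)$.

The exact solution is zero. Choose the trial functions whose errors are
\[
(e,\xi,\eta)=k^{-\kappa}t^2(e_k,\xi_k,\eta_k),\qquad w=\partial_t\eta .
\]
By \eqref{eq:layerbound}, the $L^\gamma$ norms of $\nabla^me_k$ and $\nabla^m\eta_k$ are $O(k^\kappa)$, so $K_{m,\gamma}\le C$. Since $\kappa>1$, $\nabla V_f$ is uniformly bounded, and so is $C_V$. The stated bounds for $\gamma=\infty$ also follow from \eqref{eq:layerbound}.

The initial residuals, $\dv e$, $r_u$ and $r_\sigma$ vanish. The other residuals are $r_f=\rho_f(\partial_te-e\cdot\nabla e)$, $r_s=\rho_s\partial_t^2\eta$, and combinations of the traces of $e$, $w$ and $\eta$. All are $O(k^{-\kappa})$ pointwise, and $r_s\ne0$. Therefore
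\[
0<\cR\le Ck^{-2\kappa},\qquad\cE_0\ge2\mu_s\int_0^T\|D(\eta)\|^2dt\ge c\,k^{1-2\kappa},
\]
which gives the claimed lower bound. For each $k$, a sufficiently accurate $C^m$ approximation by networks preserves all these inequalities, with different constants.

For $d=3$, use the same fields, independent of $x_3$ and with zero third component. The additional residuals on the top and bottom faces are also $O(k^{-\kappa})$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For the method of \cite{ZHS}, the squared error is linear in the loss for two-phase flow. For both FSI formulations it is of order $\cR^{3/4}$ under $C^2$ bounds. Both exponents are optimal. The FSI exponent increases to $1$ with the order of the available derivative bounds, but no bound of finite order gives a linear estimate. The obstruction is a thin layer at the interface in which large tractions balance each other.

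The analysis has limits. It needs Assumption~\ref{ass:geo}, and for two-phase flow with equal viscosities it covers only the case of Remark~\ref{rem:equal}. The constants depend on the contrast of the coefficients, and a moving interface is assumed to be known exactly. Estimates that are uniform in the contrast, or that include the error of a computed interface, are not addressed here.

\end{document}
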